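# A Short Proof of a Corrected Convergence Theorem for the Smoothing Neural Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bian and Chen proposed a smoothing neural network (SNN) for minimizing a level bounded non-Lipschitz objective over a closed convex set. We show that two assertions of their convergence theorem are false: the velocity need not tend to zero, and an accumulation point need not be stationary. Under their hypotheses, including the continuity of derivatives that their argument uses, we give a short proof of all the other assertions and of repaired forms of these two. The objective values converge, the velocity is square integrable, and every accumulation point is a limit of stationary points. Accumulation points are themselves stationary if the feasible set is polyhedral or a relative interior condition holds. If all stationary points are isolated, the trajectory converges to one of them, for any closed convex feasible set. The analysis of the dynamics rests on one projection inequality, used twice.**

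***Index Terms*— Counterexample, non-Lipschitz optimization, smoothing neural network, stationary point, variational inequality.**

## I. Introduction

Continuous-time neural networks solve optimization problems by following differential equations built from gradients. Sparse recovery and variable selection lead to penalties such as $|s|^p$ with $0<p<1$, whose derivatives are unbounded near zero. A general model is

$$\min_{x\in\mathcal X}\ F(x):=f(x)+\sum_{i=1}^r\varphi(|d_i^Tx|^p). \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex, $f$ is locally Lipschitz, $p\in(0,1)$, $d_i\in\mathbb R^n$, and $\varphi:[0,\infty)\to\mathbb R$ is continuously differentiable with $|\varphi'|\le l$.

In [1], Bian and Chen introduced the SNN, a projected gradient system for (1) whose smoothing parameter decreases to zero. They later gave a smoothing network for locally Lipschitz problems [2], and Li, Bian, and Xue treated non-Lipschitz problems with linear constraints [3]. For a related network, Li and Bian [4] proved that the velocity tends to zero. Their smoothing parameter stays away from zero, which makes the velocity Lipschitz in time.

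Optimality conditions for (1) have also developed since [1]. Chen, Niu, and Yuan [5] stated them on the subspace where the vanishing forms $d_i^Tx$ remain zero. Liu, Ma, Dai, and Zhang [6] handled polyhedral constraints, and Bian and Chen [7] handled general convex constraints. Guo and Ye [8] studied the qualification conditions that multiplier rules need when the objective is non-Lipschitz.

This paper concerns the main result of [1], its Theorem 3.2. **That theorem cannot be proved in full as printed, because two of its assertions are false.** For a level bounded objective, we settle each assertion as follows.

| Assertion in [1, Theorem 3.2] | Result here |
|---|---|
| 1) $F(x(t))$ converges | Proved as stated. |
| 2) $\dot x\in L^2[0,\infty)$ | Proved as stated. |
| 2) $\dot x(t)\to0$ | False in general. Proved outside a set of times of finite measure. |
| 3) Accumulation points are stationary | False in general. Proved if $\mathcal X$ is polyhedral or a relative interior condition holds. For every $\mathcal X$, they are limits of stationary points. |
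| 4) If all stationary points are isolated, $x(t)$ converges to one of them | Proved as stated, for every $\mathcal X$. |

All feasible sets in the experiments of [1] are polyhedral.

The only earlier argument for this theorem that we know is the one in [1]. It represents normal vectors through the distance function and passes to the limit in an inclusion whose terms can be unbounded. We pass to the limit in a scalar inequality instead, and choose its test points so that the singular terms tend to zero. No limit of normal vectors is needed, nor is the convexity estimate that [1] imports for the smoothed penalty.

Several ingredients are borrowed. The Lyapunov function and its descent estimate come from [1], and the subspace of test points is that of [5]–[7]. Moving to nearby times of small dissipation is a standard device for gradient-like systems; see [9]. Our dissipation differs from Fukushima's regularized gap function [10] by $\|\dot x\|^2/2$.

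Section II collects the definitions and standard facts. Section III proves the corrected theorem, Section IV gives the counterexamples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\partial f$ is the Clarke generalized gradient. For a closed convex set $\Omega$, we write $P_\Omega$, $N_\Omega$, and $\operatorname{ri}\Omega$ for its projection, normal cone, and relative interior. Closure is denoted by $\operatorname{cl}$.

## II. Preliminary Results

The projection $P_{\mathcal X}$ is continuous and satisfies

$$\langle w-P_{\mathcal X}(w),\,u-P_{\mathcal X}(w)\rangle\le0\qquad\forall w\in\mathbb R^n,\ u\in\mathcal X. \tag{2}$$

Equivalently, $w-P_{\mathcal X}(w)\in N_{\mathcal X}(P_{\mathcal X}(w))$. We use two further textbook facts.

*Proposition 2.1 ([11, Sec. 2.1]):* The map $\partial f$ is upper semicontinuous with nonempty compact convex values. If $f$ is $K$-Lipschitz near $x$, every element of $\partial f(x)$ has norm at most $K$.

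*Proposition 2.2 ([12, Cor. 23.8.1]):* Let $L$ be a linear subspace and $x\in\mathcal X\cap L$. If $\mathcal X$ is polyhedral or $L\cap\operatorname{ri}\mathcal X\ne\emptyset$, then $N_{\mathcal X\cap L}(x)=N_{\mathcal X}(x)+L^\perp$.

The two definitions in this section are those of [1].

*Definition 2.1:* A *smoothing function* of $f$ is a map $\tilde f:\mathbb R^n\times[0,\infty)\to\mathbb R$ such that:

1) $\tilde f(\cdot,\mu)$ is $C^1$ for each $\mu>0$, and $\tilde f(x,\cdot)$ is differentiable for each $x$;
2) $\tilde f(x,\mu)\to f(x)$ as $\mu\downarrow0$;
3) $|\nabla_\mu\tilde f|\le\kappa$ for a constant $\kappa$;
4) every limit of $\nabla_x\tilde f(z_k,\mu_k)$ with $z_k\to x$ and $\mu_k\downarrow0$ belongs to $\partial f(x)$.

Throughout, $\nabla_x\tilde f$ is jointly continuous for $\mu>0$. This property and the continuity of $\varphi'$ are not listed as hypotheses in [1]. They are used there for the continuity of the vector field and for the limit [1, (36)].

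For $\mu>0$, put

$$\theta(s,\mu)=\begin{cases}|s|,&|s|>\mu\\[2pt] \dfrac{s^2}{2\mu}+\dfrac\mu2,&|s|\le\mu,\end{cases}\qquad \psi(s,\mu)=\varphi(\theta(s,\mu)^p),$$

and set $\theta(s,0)=|s|$. The smoothed objective is

$$\tilde F(x,\mu)=\tilde f(x,\mu)+\sum_{i=1}^r\psi(d_i^Tx,\mu).$$

*Definition 2.2:* A point $x\in\mathcal X$ is *stationary* for (1) if

$$0\in A(x)+x^TN_{\mathcal X}(x), \tag{3}$$

where

$$A(x):=x^T\partial f(x)+p\sum_{i=1}^r|d_i^Tx|^p\varphi'(|d_i^Tx|^p).$$

We denote the set of stationary points by $\mathcal S$. By Proposition 2.1, $A(x)$ is a nonempty compact interval that depends upper semicontinuously on $x$.

Finally, define

$$L(x)=\{u\in\mathbb R^n:\ d_i^Tu=0\text{ whenever }d_i^Tx=0\},$$

$$q(x)=\sum_{i:\,d_i^Tx\ne0}p\,\varphi'(|d_i^Tx|^p)\,|d_i^Tx|^{p-1}\operatorname{sign}(d_i^Tx)\,d_i.$$

Thus $q(x)$ is the gradient of the penalty terms with $d_i^Tx\neq0$. Note that $x\in L(x)$ and $A(x)=x^T(\partial f(x)+q(x))$.

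## III. Main Results

Let $\mu:[0,\infty)\to(0,\infty)$ be $C^1$ and decrease to zero. The SNN is

$$\dot x(t)=-x(t)+P_{\mathcal X}[x(t)-g(t)],\qquad x(0)=x_0\in\mathcal X,$$

where $g(t)=\nabla_x\tilde F(x(t),\mu(t))$. The vector field is continuous, so every absolutely continuous solution is $C^1$.

We first record three properties of the smoothing. Let $\omega(\mu)=\kappa\mu+rl\mu^p$.

*Proposition 3.1:*

1) For each $x$, the function $\tilde F(x,\mu)+\omega(\mu)$ is nondecreasing in $\mu>0$ and lies between $F(x)$ and $F(x)+2\omega(\mu)$.
2) $s\,\nabla_s\psi(s,\mu)\to0$ as $s\to0$ and $\mu\downarrow0$.
3) If $z_k\to x$ and $\mu_k\downarrow0$, a subsequence of $\nabla_x\tilde f(z_k,\mu_k)$ converges to an element of $\partial f(x)$.

*Proof:* The verification is in Appendix A. ■

Along a solution, define the energy and the dissipation by

$$E(t)=\tilde F(x(t),\mu(t))+\omega(\mu(t)),\qquad D(t)=-\langle g(t),\dot x(t)\rangle.$$

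Taking $w=x-g$ and $P_{\mathcal X}(w)=x+\dot x$ in (2) and expanding gives the key inequality

$$\langle g,\,x-u\rangle+\|\dot x\|^2\le D+\langle\dot x,\,u-x\rangle\qquad\forall u\in\mathcal X. \tag{4}$$

Its first use, with $u=x(t)$, gives global existence and finite total dissipation.

*Theorem 3.1:* Suppose that $\{x\in\mathcal X:F(x)\le\gamma\}$ is bounded for every $\gamma>0$. For each $x_0\in\mathcal X$, the SNN has a solution on $[0,\infty)$. Every such solution stays in a compact subset of $\mathcal X$, its energy converges, and

$$\|\dot x(t)\|^2\le D(t),\qquad\int_0^\infty D(t)\,dt<\infty. \tag{5}$$

*Proof:* Solutions exist locally by Peano's theorem. Take any solution on its maximal interval $[0,T)$. If a half-space $\{z:c^Tz\le b\}$ contains $\mathcal X$, then $x+\dot x\in\mathcal X$ gives

$$\frac{d}{dt}\big[e^t(c^Tx-b)\big]=e^t\big(c^T(x+\dot x)-b\big)\le0.$$

So $x(t)$ stays in every such half-space, and hence in $\mathcal X$. Now $u=x(t)$ is allowed in (4), which yields $\|\dot x\|^2\le D$.

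The function $E$ is locally Lipschitz, since the partial derivatives of $\tilde F$ are locally bounded for $\mu>0$. By part 1) of Proposition 3.1, as $h\downarrow0$,

$$E(t+h)-E(t)\le\tilde F(x(t+h),\mu(t))-\tilde F(x(t),\mu(t))=-hD(t)+o(h).$$

Hence $E$ is nonincreasing, and

$$F(x(t))\le E(t)\le E(0)-\int_0^tD(s)\,ds.$$

The solution therefore stays in a compact level set, so $T=\infty$. Since $F$ is bounded below on that set, $E$ converges and $D$ is integrable. ■

The second use of (4), with $u\in\mathcal X\cap L(x^*)$, gives the main theorem.

*Theorem 3.2:* Under the assumption of Theorem 3.1, every solution of the SNN with $x_0\in\mathcal X$ has the following properties.

1) $\lim_{t\to\infty}F(x(t))$ exists.
2) $\dot x\in L^2[0,\infty)$, and $\dot x(t)\to0$ as $t\to\infty$ outside a set of finite measure.
3) For each accumulation point $x^*$, there is $g^*\in\partial f(x^*)+q(x^*)$ such that
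$$\langle g^*,\,u-x^*\rangle\ge0\qquad\forall u\in\mathcal X\cap L(x^*). \tag{6}$$
Moreover, $x^*\in\operatorname{cl}\mathcal S$. If $\mathcal X$ is polyhedral or $L(x^*)\cap\operatorname{ri}\mathcal X\ne\emptyset$, then $x^*\in\mathcal S$.
4) If all stationary points are isolated, then $x(t)$ converges to a stationary point.

*Proof:* Part 1) holds because $E$ converges and $0\le E(t)-F(x(t))\le2\omega(\mu(t))\to0$.

By (5), $\dot x\in L^2$. Choose $T_j\uparrow\infty$ with $\int_{T_j}^\infty\|\dot x\|^2\,dt\le8^{-j}$. The sets $\{t\ge T_j:\|\dot x(t)\|>2^{-j}\}$ have measure at most $2^{-j}$, and $\dot x(t)\to0$ outside their union. This proves 2).

*The variational inequality.* Let $t_k\to\infty$ with $x(t_k)\to x^*$, and put $\varepsilon_k=\int_{t_k}^{t_k+1}D\,dt$. Then $\varepsilon_k\to0$. Choose $\tau_k\in[t_k,t_k+1]$ with $D(\tau_k)=\varepsilon_k$. By (5) and the Cauchy–Schwarz inequality,

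$$\|\dot x(\tau_k)\|\le\sqrt{\varepsilon_k},\qquad\|x(\tau_k)-x(t_k)\|\le\sqrt{\varepsilon_k}.$$

Thus $x(\tau_k)\to x^*$, and (4) gives

$$\limsup_{k\to\infty}\,\langle g(\tau_k),\,x(\tau_k)-u\rangle\le0\qquad\forall u\in\mathcal X. \tag{7}$$

By part 3) of Proposition 3.1, we may pass to a subsequence on which $\nabla_x\tilde f(x(\tau_k),\mu(\tau_k))\to\xi\in\partial f(x^*)$.

Fix $u\in\mathcal X\cap L(x^*)$. The penalty terms in $g(\tau_k)$ are of two kinds.

- If $d_i^Tx^*\ne0$, then $|d_i^Tx(\tau_k)|>\mu(\tau_k)$ for large $k$. The sum of these terms tends to $q(x^*)$.
- If $d_i^Tx^*=0$, then $d_i^Tu=0$. The term contributes $s_k\nabla_s\psi(s_k,\mu(\tau_k))$ to (7), where $s_k=d_i^Tx(\tau_k)\to0$. This tends to zero by part 2) of Proposition 3.1.

Hence (7) gives (6) with $g^*=\xi+q(x^*)$. Put $a=\langle g^*,x^*\rangle\in A(x^*)$.

*Stationarity under either condition in 3).* Inequality (6) says that $-g^*\in N_{\mathcal X\cap L(x^*)}(x^*)$. Under either condition, Proposition 2.2 gives

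$$0\in g^*+N_{\mathcal X}(x^*)+L(x^*)^\perp. \tag{8}$$

Taking the scalar product with $x^*\in L(x^*)$ gives (3).

*Arbitrary $\mathcal X$.* Suppose that $x^*\notin\mathcal S$. Then the interval $A(x^*)$ does not contain zero. So $a\neq0$, and for $z$ near $x^*$ all elements of $A(z)$ have the sign of $a$. For small $\varepsilon>0$, set

$$w_\varepsilon=(1-\varepsilon a)x^*,\qquad z_\varepsilon=P_{\mathcal X}(w_\varepsilon),\qquad v_\varepsilon=w_\varepsilon-z_\varepsilon\in N_{\mathcal X}(z_\varepsilon).$$

We have $w_\varepsilon\in L(x^*)$ and $\langle g^*,w_\varepsilon-x^*\rangle=-\varepsilon a^2<0$. By (6), $w_\varepsilon\notin\mathcal X$, so $v_\varepsilon\ne0$. Since $1-\varepsilon a>0$, (2) gives

$$0\ge(1-\varepsilon a)\langle v_\varepsilon,\,x^*-z_\varepsilon\rangle=\|v_\varepsilon\|^2+\varepsilon a\,z_\varepsilon^Tv_\varepsilon.$$

Thus $z_\varepsilon^Tv_\varepsilon$ is nonzero and has the sign opposite to $a$. A positive multiple of it cancels any given element of $A(z_\varepsilon)$, so $z_\varepsilon\in\mathcal S$. We have found a continuous path $\varepsilon\mapsto z_\varepsilon$ in $\mathcal S$ that tends to $x^*$ as $\varepsilon\downarrow0$. This completes 3).

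*Isolated stationary points.* If all points of $\mathcal S$ are isolated, such a path must be constant, which contradicts $x^*\notin\mathcal S$. So every accumulation point is stationary. The set of accumulation points is

$$\bigcap_{T\ge0}\operatorname{cl}\{x(t):t\ge T\}.$$

As a nested intersection of nonempty compact connected sets, it is nonempty and connected. It lies in the discrete set $\mathcal S$, so it is a single point. The bounded trajectory converges to that point, which proves 4). ■

*Remark 3.1:* The condition $L(x^*)\cap\operatorname{ri}\mathcal X\ne\emptyset$ holds if $0\in\operatorname{ri}\mathcal X$, if $x^*\in\operatorname{ri}\mathcal X$, or if no $d_i^Tx^*$ vanishes.

The proofs are unchanged when each penalty term has its own function $\varphi_i$. This gives the componentwise conclusion of [1, Corollary 3.1] under either condition in part 3).

*Corollary 3.1:* Let $F(x)=f(x)+\sum_{i=1}^n\varphi_i(|x_i|^p)$ satisfy the assumption of Theorem 3.1, and let $x^*$ be an accumulation point of a solution. If $\mathcal X$ is polyhedral or $L(x^*)\cap\operatorname{ri}\mathcal X\ne\emptyset$, then

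$$0\in X^*\partial f(x^*)+p\big(|x_i^*|^p\varphi_i'(|x_i^*|^p)\big)_{i=1}^n+X^*N_{\mathcal X}(x^*),$$

where $X^*=\operatorname{diag}(x^*)$.

*Proof:* Multiply (8) by $X^*$, which annihilates $L(x^*)^\perp$. ■

## IV. Counterexamples

Each example satisfies the hypotheses of [1, Theorem 3.2] and those of this paper.

### A. A Limit That Is Not Stationary

Consider

$$\min\ F(x)=x_1+2|x_2|^{1/2}\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^2:x_2\ge(x_1-1)^2\}.$$

Here $\tilde f=f=x_1$, $\varphi(z)=2z$, $p=1/2$, $r=1$, and $d_1=(0,1)^T$. On $\mathcal X$ we have $F(x)-1\ge\sqrt{x_2}\ge|x_1-1|$. So $F$ is level bounded, with unique minimizer $\bar x=(1,0)^T$.

Suppose that an accumulation point has $x_2^*>0$. Then $L(x^*)=\mathbb R^2$ and $g^*=\nabla F(x^*)$. The curve

$$u(\tau)=\big(1+\tau(x_1^*-1),\ \tau^2x_2^*\big)^T$$

lies in $\mathcal X$, and $u(1)=x^*$. By (6), $\langle g^*,u(\tau)\rangle$ is minimal at $\tau=1$. But its derivative there is $x_1^*-1+2\sqrt{x_2^*}>0$, a contradiction. Hence every solution converges to $\bar x$, for every $x_0\in\mathcal X$ and every admissible $\mu(t)$.

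Now $A(\bar x)=\{1\}$ and $N_{\mathcal X}(\bar x)=\{0\}\times(-\infty,0]$, so (3) at $\bar x$ reads $0\in\{1\}$. The limit is not stationary.

The step that fails is [1, (34)–(35)]. It takes separate limits of the normal vectors and the smoothed penalty gradients, although both can diverge.

### B. Nonvanishing Velocity With a Smooth $f$

Take $\mathcal X=\mathbb R$, $F(x)=|x|^p$, $\tilde f=f=0$, and $x_0=1$. The vector field is locally Lipschitz and vanishes at zero. So the solution is unique, positive and decreasing, and

$$|\dot x|=p\,\theta(x,\mu)^{p-1}\min\{1,x/\mu\}\le px^{p-1},$$

with equality when $x\ge\mu$.

We construct $\mu$ inductively, starting with $\mu(t)=e^{-t}$ on $[0,1]$. Given $\mu$ on $[0,k]$, put $c_k=x(k)/2$ and $\delta_k=c_k^{2-p}<1$. However $\mu$ is continued, the speed bound gives $x(k+\delta_k)\ge c_k$. Extend $\mu$ to $[0,k+1]$ as a positive $C^1$ function with negative derivative and

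$$\mu(k+\delta_k)<\min\{c_k,1/k\}.$$

Then $\mu(t)\downarrow0$, while $|\dot x(k+\delta_k)|=p\,x(k+\delta_k)^{p-1}\ge p$ for every $k$.

The step that fails is [1, (28)]: the derivative of a convergent monotone function need not tend to zero.

### C. Nonvanishing Velocity With a Standard $\mu(t)$

The schedules suggested in [1, Remark 3.1] do not restore the assertion. Take $\mathcal X=\mathbb R$, $\varphi=0$, and

$$h(s)=\frac{s^2}{s^2+\sin^2(1/s)}\quad(s>0),\qquad H(s)=\int_0^sh(\sigma)\,d\sigma,$$

$$f(x)=H(|x|),\qquad\tilde f(x,\mu)=H(\theta(x,\mu)).$$

We have $0<h\le1$, and $h\ge1/2$ on $[1,\infty)$. So $f$ is Lipschitz and level bounded.

We check Definition 2.1. For $\mu>0$, $\tilde f$ is jointly $C^1$, with $|\nabla_x\tilde f|\le1$ and $|\nabla_\mu\tilde f|\le1/2$. It equals $f$ where $|x|\ge\mu$. Since $h(1/(k\pi))=1$, we have $\partial f(0)=[-1,1]$, so condition 4) also holds at zero. Differentiability of $\tilde f(0,\cdot)$ at $\mu=0$ follows from

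$$H(s)=\int_{1/s}^\infty\frac{du}{u^2(1+u^2\sin^2u)}=o(s).$$

The last estimate holds because the mean of $(1+u^2\sin^2u)^{-1}$ over $[k\pi,(k+1)\pi]$ tends to zero, by dominated convergence.

Let $x$ solve $\dot x=-h(x)$ with $x(0)=1$. Separating variables gives

$$t=1-x+\int_1^{1/x}\sin^2u\,du\ge\frac1{2x}-1.$$

So $x(t)$ decreases to zero and $x(t)\ge1/(2(t+1))$. If $\mu(t)=1/(2(t+1))$ or $\mu(t)=e^{-t}/2$, then $x(t)\ge\mu(t)$, and $x$ solves the SNN. It passes through every point $1/(k\pi)$ with speed $1$, so $\dot x(t)\not\to0$.

## V. Conclusion

For a level bounded objective, inequality (4) gives both the energy estimate for the SNN and a variational inequality at each accumulation point. From these we obtained every assertion of [1, Theorem 3.2] that holds in general, including convergence when the stationary points are isolated. The other two assertions are false as printed. In their place, the velocity tends to zero outside a set of finite measure, and accumulation points are limits of stationary points. They are stationary for polyhedral constraints and under the relative interior condition.

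## Appendix A: Proof of Proposition 3.1

For $\mu>0$, the function $\theta$ is $C^1$ and satisfies

$$\max\{|s|,\mu/2\}\le\theta\le\max\{|s|,\mu\},\qquad|\nabla_s\theta|\le1,\qquad0\le\nabla_\mu\theta\le\tfrac12.$$

1) We have $|\nabla_\mu\psi|\le\frac12lp(\mu/2)^{p-1}\le lp\mu^{p-1}$, so $|\nabla_\mu\tilde F|\le\omega'(\mu)$. This gives the monotonicity. Integrating from $0$, where $\tilde F(x,\mu)\to F(x)$, gives the bounds.

2) We have $|s\nabla_s\psi|\le lp|s|\theta^{p-1}\le lp\,\theta^p\le lp\max\{|s|,\mu\}^p$.

3) By condition 4) of Definition 2.1, it suffices to show that the sequence is bounded. Let $f$ be $K$-Lipschitz on the closed unit ball $B$ centered at $x$. Let $y_k$ minimize $\tilde f(y,\mu_k)+(K+1)\|y-x\|$ over $B$. Comparing with $y=x$ and using $|\tilde f(\cdot,\mu)-f|\le\kappa\mu$ gives $\|y_k-x\|\le2\kappa\mu_k$. For large $k$, the minimizer is therefore interior, and $\|\nabla_x\tilde f(y_k,\mu_k)\|\le K+1$.

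Suppose that $\|\nabla_x\tilde f(z_k,\mu_k)\|>K+1$ for infinitely many $k$. For each large such $k$, the segment $[y_k,z_k]$ contains a point where $\nabla_x\tilde f(\cdot,\mu_k)$ has norm exactly $K+1$. These points tend to $x$. Condition 4) then gives an element of $\partial f(x)$ of norm $K+1$, contrary to Proposition 2.1. ■
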